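# The size of the bias of the two-sample Kolmogorov–Smirnov test and its most biased alternative

Claude

*Autonomous unpublished manuscript*

**Abstract:** *We determine how far the power of the two-sample Kolmogorov–Smirnov test can fall below its level $\alpha$. For sample sizes $n\ge m$ we give a formula for the smallest power over all continuous alternatives. It is correct up to a power of $n$ at every level, and it is asymptotically exact, uniformly in $n$, whenever $\log(1/\alpha)=o(m)$. An explicit logistic scale alternative attains this power to the same accuracy. If $n/m$ has a finite limit greater than one, the smallest power is asymptotic to $\alpha$ if and only if $\log(1/\alpha)=o(\sqrt m)$.*

## 1 Introduction

The user of a test expects a false hypothesis to be rejected at least as often as a true one. A test without this property is called biased, but the word says nothing about the amount. The power may miss the level by a negligible margin, or it may be a small fraction of the level. The difference matters most when the level is itself very small, as it is when many hypotheses are tested at once.

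The two-sample Kolmogorov–Smirnov test can be biased when the sample sizes differ. Its most biased alternative has been found only at the three smallest attainable levels. In this paper we treat all levels $\alpha$ and all sample sizes $n\ge m\ge2$. One consequence is that, if $m\to\infty$ and $\log(1/\alpha)=o(m)$, then
$$
\frac{\text{smallest power}}{\alpha}=\exp\Big(-\frac29\,\frac{(n-m)^2}{nm(n+m)}\,\log^2\alpha\Big)+o(1).
$$
We begin with the smallest levels and proceed to the usual ones. The main estimate is Theorem 2.7, and the formula above is part of Theorem 2.10.

## 2 The smallest power of the Kolmogorov–Smirnov test

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$, where $n\ge m\ge2$, be independent samples with continuous distribution functions $F$ and $G$. For $0<d\le1$, the test rejects the hypothesis $F=G$ when
$$
D_{n,m}=\sup_t|\hat F_n(t)-\hat G_m(t)|\ge d .
$$
The statistic is discrete, and $\alpha$ always denotes the exact level belonging to $d$. Let $\beta_*$ be the infimum of the rejection probability over all continuous $F$ and $G$. The test is unbiased exactly when $\beta_*=\alpha$. Since $\hat G_m$ has jumps of size $1/m$, the test always rejects if $d\le1/(2m)$. We write
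$$
r=\frac nm,\qquad M=\frac{nm}{n+m},\qquad \rho=\frac{n-m}{n+m}.
$$
Unless stated otherwise, the positive constants $c$ and $C$, and those implied by $O(\cdot)$, are absolute.

Applying $F$ to both samples almost surely preserves the statistic. So we may take $F$ uniform on $[0,1]$, provided that we allow $G$ to have atoms. Then $X_i=U_i$ and $Y_j=G^{-1}(V_j)$ with independent uniform $U_i,V_j$, and we denote the power by $\beta(G)$.

Let $P_\pm(G)$ be the probability that $\sup_t\pm(\hat F_n-\hat G_m)(t)\ge d$. The event defining $P_+(G)$ is
$$
V_{(j+1)}>G\big(U_{(\lceil nd+rj\rceil)}\big)\quad\text{for some integer } 0\le j\le m(1-d). \tag{1}
$$
We have $P_-(G)=P_+(\check G)$, where $\check G$ is the distribution function of $1-Y_1$. The two one-sided events are monotone, in opposite directions, in the independent variables $-U_i,V_j$. By the inequality of Harris (1960) they are negatively correlated. Hence
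$$
\Pi-\Pi^2/4\le\beta(G)\le\Pi,\qquad \Pi=P_+(G)+P_-(G), \tag{2}
$$
and the left side increases with $\Pi\in[0,2]$.

Massey (1950) showed that the one-sample test is biased. Gordon and Klebanov (2010) showed that the two-sample test can lose power when one sample grows, and that for $n=m$ it is unbiased at some level. The closest work is Bubeliny (2011). For $n\ne m$ and $d=1$ he proved that the test is biased, and that the power is minimized by
$$
G_\sigma(t)=\frac{t^\sigma}{t^\sigma+(1-t)^\sigma}
$$
with $\sigma=(n-1)/(m-1)$. He found the corresponding exponent at the second smallest level, and at the third if $n>2m$. The alternative $G_\sigma$ describes two logistic distributions with a common centre and scale ratio $\sigma$.

Large deviations of the statistic under the hypothesis were studied by Borovkov (1962) and Abrahamson (1967), and the rate $I_0$ below is the classical one. Our subject is the infimum over alternatives.

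Let $K(x,u)=x\log\frac xu+(1-x)\log\frac{1-x}{1-u}$, and put
$$
I(u,v)=\min\{nK(x,u)+mK(y,v):\ x,y\in[0,1],\ x-y\ge d\},
$$
$$
I_0=\min_tI(t,t),\qquad I_*=I(\tfrac12,\tfrac12),\qquad \mathcal E=I_*-I_0 .
$$
From now on $\theta\in(0,\infty]$ and $\sigma$ are defined by
$$
\tanh\frac\theta n+\tanh\frac\theta m=2d,\qquad \sigma=\frac{n\tanh(\theta/n)}{m\tanh(\theta/m)} . \tag{3}
$$
We have $\sigma\ge1$, with equality only for $n=m$. Also $\sigma=n/m$ for $d=1$, and $\sigma=1+\frac43\rho d^2+O(d^4)$ for small $d$. We shall show that $\beta_*$ and $\beta(G_\sigma)$ are both close to $\alpha e^{-\mathcal E}$.

The formula $K(x,u)=\sup_z\{zx-\log(1-u+ue^z)\}$ gives, for $z\ge0$,
$$
I(u,v)\ge mzd-n\log(1-u+ue^{z/r})-m\log(1-v+ve^{-z}). \tag{4}
$$
Equality holds when the derivative of the right side in $z$ vanishes.

**Lemma 2.1.** *Let $T\subset[0,1]$ be a finite union of intervals on which $I(t,G(t))\ge J\ge0$. Then $\hat F_n(t)-\hat G_m(t)\ge d$ for some $t\in T$ with probability at most $m(1+J)e^{-J}$.*

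*Proof.* Suppose that the inequality holds at $t$. Put $j=m\hat G_m(t)<m$ and $i=\lceil nd+rj\rceil$. Then $U_{(i)}\le t$ and $V_{(j+1)}>G(t)$. Take $x=\max(i/n,t)$ and $y=\min(j/m,G(t))$ in the definition of $I$. This gives
$$
J\le nK(i/n,U_{(i)})\,1\{U_{(i)}<i/n\}+mK(j/m,V_{(j+1)})\,1\{V_{(j+1)}>j/m\}.
$$
For fixed $j$ the two terms are independent. By Chernoff's bound for the binomial distribution, each is stochastically smaller than a standard exponential variable. So their sum is at least $J$ with probability at most $(1+J)e^{-J}$. Now sum over $j$. ∎

**Lemma 2.2.** *We have $I(t,G_\sigma(t))\ge I_*$ for all $t$. Moreover, $\mathcal E=0$ if $n=m$ and $\mathcal E>0$ if $n>m$.*

*Proof.* Let $d<1$, $a=\theta/n$ and $b=\theta/m$. With $z=2b$, inequality (4) is an equality at $u=v=\frac12$. Therefore
$$
I(u,v)\ge I_*-n\log\big(1+(2u-1)\tanh a\big)-m\log\big(1-(2v-1)\tanh b\big). \tag{5}
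$$
At $t=0$ and $t=1$ the value of $I(t,G_\sigma(t))$ is infinite. Otherwise write $2t-1=\tanh\zeta$ and $w=\sigma\zeta$, so that $2G_\sigma(t)-1=\tanh w$. Put $\gamma=b^{-1}\tanh b$. Then $\gamma\sigma=a^{-1}\tanh a\le1$. Since $\log(1+x)\le x$, it suffices to prove
$$
\gamma\sigma\tanh\zeta\le R,\qquad R=-b^{-1}\log(1-\tanh b\tanh w).
$$
If $\zeta\le0$, then $\gamma\sigma\tanh\zeta\le\gamma\tanh w\le R$.

If $\zeta>0$, the left side is at most $\min(\gamma w,\tanh w)$. For $w\ge b$, the subadditivity of $\tanh$ gives
$$
bR=\int_0^b\big(\tanh s+\tanh(w-s)\big)\,ds\ge b\tanh w .
$$
The quantity $bR$ is symmetric in $b$ and $w$. So for $w\le b$ we get $bR\ge w\tanh b=b\gamma w$. This proves the first claim for $d<1$. For $d=1$, (5) is an equality with $\tanh a=\tanh b=1$, and the claim follows by letting $\theta\to\infty$.

If $n=m$, then $G_\sigma(t)=t$, so $\mathcal E=0$. If $n>m$, note that $I_*$ is attained at $x=(1+\tanh a)/2$ and $y=(1-\tanh b)/2$. For these values, $nK(x,t)+mK(y,t)$ has derivative $-2(n\tanh a-m\tanh b)<0$ at $t=\frac12$. Hence $I_0<I_*$. ∎

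**Theorem 2.3.** *For all $n\ge m\ge2$ and $0<d\le1$, both $\beta_*$ and $\beta(G_\sigma)$ are of the form $\alpha\exp(-\mathcal E+O(\log n))$.*

*Proof.* The identity and $G_\sigma$ both satisfy $\check G=G$. The two lemmas therefore give
$$
\alpha\le2m(1+I_0)e^{-I_0},\qquad \beta_*\le\beta(G_\sigma)\le2m(1+I_*)e^{-I_*}.
$$
Here $I_0\le I_*\le(n+m)\log2$.

For the lower bounds we may assume $d>1/(2m)$. A $\mathrm{Bin}(n,u)$ variable equals $i$ with probability at least $(n+1)^{-1}e^{-nK(i/n,u)}$. Let $t\in[d/n,1-d/n]$. In the definition of $I(t,t)$, round the optimal $x$ up to a multiple of $1/n$ and the optimal $y$ down to a multiple of $1/m$. This changes the value by $O(\log n)$. Thus, for independent binomial variables,
$$
P\big(\mathrm{Bin}(n,t)/n-\mathrm{Bin}(m,t)/m\ge d\big)\ge n^{-C}e^{-I(t,t)}. \tag{6}
$$
The point attaining $I_0$ has the form $t=(nx+my)/(n+m)$ with $x\ge d$ and $y\le1-d$. It lies in the stated interval, so $\alpha\ge n^{-C}e^{-I_0}$.

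Finally, take any $G$. If $G(\frac12)\le\frac12$, then $P_+(G)$ is at least the left side of (6) with $t=\frac12$. Otherwise the same is true of $P_-(G)$. Hence $\beta_*\ge n^{-C}e^{-I_*}$. ∎

For fixed $d$ and fixed $n/m>1$, the exponent $\mathcal E$ is a positive multiple of $m$. Theorem 2.3 then gives the exact exponential rate of $\beta_*/\alpha$. To find where the bias begins, we must remove the factor $n^{O(1)}$.

Let $d\le d_0$, where $d_0$ is a sufficiently small absolute constant. Put
$$
g(t)=\frac1{2t(1-t)},\qquad W=[0.48,\,0.52].
$$
Call a real function $G$ *regular* if $G(t)-t=O(d^2)$ on $[0,1]$, and $G'-1$ and $G''$ are $O(d^2)$ on $[\frac14,\frac34]$. The identity is regular. So are $G_\sigma$ and its tangent $\ell_\sigma(t)=\frac12+\sigma(t-\frac12)$.

**Lemma 2.4.** *Let $d\le d_0$, let $G$ be regular, and put $\phi(t,s)=I(t,G(t)+s)$ for $t\in W$ and $|s|\le d/2$.*

*(i) We have $\partial_s\phi=2M(d+s)g(t)(1+O(d))$.*

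*(ii) The function $\phi(\cdot,0)$ attains its minimum $I_G=2Md^2(1+O(d))$ at a point $t_G=\frac12+O(d)$. With $\tau=t-t_G+\frac12$ and $s\ge0$,*
$$
\phi(t,s)-I_G=(1+O(d))\,M\big[(d+s)^2g(\tau)-2d^2\big].
$$

*(iii) If $G$ is a distribution function, then $I(t,G(t))\ge2.003\,Md^2$ for $t\notin W$.*

*(iv) For the identity, $I_G=I_0$. If $G(\frac12)=\frac12$ and $G'(\frac12)=\sigma$, then $t_G=\frac12$ and $I_G=I_*$.*

*(v) We have $\mathcal E=\frac89\rho^2Md^4(1+O(d))$.*

*Proof.* Put $\delta=d+v-u$ and
$$
\kappa_u(z)=\log(1-u+ue^z)-uz,\qquad \psi(z)=r\kappa_u(z/r)+\kappa_v(-z).
$$
The right side of (4) is $m(z\delta-\psi(z))$. For $u,v\in[\frac14,\frac34]$ and small $z$, the function $\psi$ is analytic in $z,u,v$ and $1/r\in[0,1]$. Also $\psi(0)=\psi'(0)=0$ and $\psi''(0)=u(1-u)/r+v(1-v)$. Solving $\psi'(z)=\delta$ for small $\delta>0$ gives
$$
I(u,v)=M\delta^2h(u,v,\delta),\qquad h(t,t,\delta)=g(t)+\frac{\rho(1-2t)}{6t^2(1-t)^2}\,\delta+O(\delta^2). \tag{7}
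$$
The function $h$ is analytic in its arguments and in $1/r$. Its derivatives of each fixed order are therefore uniformly bounded.

For $\phi$ we have $\delta=d+s+G(t)-t$. Differentiating (7) gives (i), and also
$$
\phi(t,0)=Md^2g(t)(1+O(d)),\qquad \partial_t\phi(\tfrac12,0)=O(Md^3),\qquad \partial_t^2\phi(t,0)=Md^2g''(t)(1+O(d)).
$$
Since $g''\ge16$, the claims about $t_G$ and $I_G$ follow. We may replace $g(t)$ and $g''(t)$ by $g(\tau)$ and $g''(\tau)$ in these estimates. Integrate twice in $t$ from $t_G$, and then once in $s$. Both contributions are nonnegative, and their sum gives (ii).

For (iii), note that $\kappa_u''(z)\le e^{|z|}u(1-u)$. If $u=t\notin W$ and $v=G(t)$, then $u(1-u)$ and $v(1-v)$ are at most $\nu=0.2496+Cd^2$. Taking $z=\delta/((1+1/r)\nu)$ in (4) gives $I\ge(1-O(d))Md^2/(2\nu)$, which suffices.

The first claim of (iv) follows from (ii) and (iii). For the second, $\partial_t\phi(\frac12,0)$ is the same for $G$ as for $G_\sigma$, and it vanishes by Lemma 2.2.

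For (v), consider the derivative of $h(t,t,d)$ at $t=\frac12$. It is analytic in $(d,1/r)$, and it vanishes for $r=1$ by Lemma 2.2. By (7) it equals $-\frac{16}3\rho d(1+O(d))$. Between $\frac12$ and the minimum point, the second derivative is $16+O(d)$. Thus $\mathcal E=Md^2\cdot\frac1{32}(\frac{16}3\rho d)^2(1+O(d))$. ∎

We shall use the ballot theorem of Takács (1967). If $N_1,\dots,N_L$ are the partial sums of exchangeable nonnegative integer variables, then
$$
P(N_k<k\text{ for }1\le k\le L\mid N_L)=(1-N_L/L)^+ . \tag{8}
$$
Takács (1971) applied it to the null distribution when $m$ divides $n$. We also need a bound for staying on the other side of the diagonal. Its proof imitates the reflection principle.

**Lemma 2.5.** *Let $N_k$ be the partial sums of a Dirichlet-multinomial vector with $L$ cells, each with parameter $r\ge1$, and with total $L(1+\mu)$. Then*
$$
P(N_k\ge k\text{ for }1\le k\le L/2)\ge\frac{2r}{r+1}\,\mu-C\mu^2 .
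$$

*Proof.* We may assume that $\mu$ is positive and smaller than a suitable constant, since otherwise the bound is nonpositive for large $C$. Put $x=L\mu$ and $x'=x-\lfloor C_1x^2/L\rfloor\ge x/2$, with $C_1$ chosen below. We compare the totals $L+x$ and $L-x'$.

At the first $k$ with $N_k<k$ we have $N_k=k-1$. Fix an initial segment of this kind with $k\le L/2$. Put $l=L-k$ and $w(l,p)=\binom{rl+p-1}{p}$. When the total is $L+i$, the probability of the segment is $w(l,l+i+1)/w(L,L+i)$ times a factor not depending on $i$. Let
$$
\epsilon=\frac1{r+1}\le\frac12,\qquad \chi(z,i)=\log\frac{1+\epsilon iz}{1+(i+1)z}.
$$
Raising the total from $L+i-1$ to $L+i$ adds $\chi(1/l,i)-\chi(1/L,i-1)$ to the logarithm of this probability. So the logarithm of the ratio of the probabilities under the totals $L+x$ and $L-x'$ is
$$
\sum_{i=1-x'}^{x}\big[\chi(1/l,i)-\chi(1/L,i)\big]+\chi(1/L,x)-\chi(1/L,-x').
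$$
For $1/L\le z\le2/L$ we have $\partial_z\chi=-(1-\epsilon)i-1+O(x^2/L)$, with a constant independent of $C_1$. The average of $i$ in the sum is $(x-x'+1)/2\ge C_1x^2/(2L)$. Hence the sum is nonpositive if $C_1$ is large. The remaining two terms give $-2(1-\epsilon)\mu+O(\mu^2)$.

The segments are disjoint events, so under the total $L-x'$ their probabilities add up to at most one. Under the total $L+x$ they therefore add up to at most $1-2(1-\epsilon)\mu+O(\mu^2)$. ∎

Assume now that
$$
d\le d_0,\qquad md^2\ge C_0\log m, \tag{9}
$$
where $C_0$ is a sufficiently large absolute constant. Then $m$ is large, $1/m\le d^2$, and every error of the form $m^2e^{-cmd^2}$ below is $O(d)$.

The rounding in (1) destroys exchangeability, so we interpolate the order statistics. Let $\Gamma$ be a standard gamma process and put $U(a)=\Gamma(a)/\Gamma(n+1)$. We may take $U_{(i)}=U(i)$. Let $\xi$ be independent of everything else and uniform either on $[-1,0]$ or on $[1,2]$. Define
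$$
a_j=nd+r(j+\xi),\qquad Z_j=\big(U(a_j),V_{(j+1)}\big).
$$
With the first choice of $\xi$, the event (1) implies that some $Z_j$ lies above the graph of $G$. With the second choice, a point $Z_j$ above the graph, with $a_j\le n$, implies (1). Let $f_j$ be the density of $Z_j$ given $\xi$.

**Lemma 2.6.** *Assume (9). Let $u\in W$, $|v-u|\le0.6d$ and $\delta=d+v-u$. Let $\ell$ be a line through $(u,v)$ with slope $\omega=1+O(d^2)$. Call $j$ central if $|a_j/n-u|\le2d$.*

*(i) We have*
$$
\mathbb E\sum_{j\text{ central}}f_j(u,v)=(1+O(d))\,m\sqrt{\frac{M}{2\pi u(1-u)}}\;e^{-I(u,v)}.
$$

*Let $j$ be central, and condition on $\xi$ and on $Z_j=(u,v)$.*

*(ii) The points $Z_0,\dots,Z_{j-1}$ all lie below $\ell$ with probability at least $(1-O(d))\delta/u$. If $\omega u\le v$, this probability equals $(1+O(d))\delta/u$.*

*(iii) The points $Z_k$ with $j<k\le j+m/10$ all lie below $\ell$ with probability at least $(1-O(d))\frac{2M}{m}\frac{\delta}{1-u}$. This event is conditionally independent of the event in (ii).*

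*Proof.* Put $x=a_j/n$. The numbers $x$, $j/m$ and $v$ are all $u+O(d)$, and $\delta\ge0.4d$.

(i) The coordinates of $Z_j$ are independent, with distributions $\mathrm{Beta}(a_j,n+1-a_j)$ and $\mathrm{Beta}(j+1,m-j)$. Replacing $j/m$ by $x-d=(j+\xi)/m$ changes $mK(j/m,v)$ by $O(d)$. So Stirling's formula gives
$$
f_j(u,v)=(1+O(d))\frac{\sqrt{nm}}{2\pi u(1-u)}\,e^{-R(x)},\qquad R(x)=nK(x,u)+mK(x-d,v).
$$
Summing over central $j$ and averaging over $\xi$ amounts to integrating over $|x-u|\le2d$ with respect to $m\,dx$. On this interval $R''=(1+O(d))(n+m)/(u(1-u))$. The minimum of $R$ is $I(u,v)$. It is attained in $[u,v+d]$, at distance at least $0.4d$ from the endpoints of the interval. Comparison with Gaussian integrals proves (i).

(ii) The $j$ smallest $V_i$ form a uniform sample on $[0,v]$. Let $N_k$ count those within distance $\omega(u-U(a_{j-k}))$ of $v$. The event in question is that $N_k<k$ for $1\le k\le j$.

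Condition also on $U(a_0)$. If $\omega(u-U(a_0))\le v$, the increments of $N_k$ are exchangeable, and (8) gives the probability $1-\omega(u-U(a_0))/v$. Otherwise this expression is negative, so it is still a lower bound. Its mean is
$$
1-\frac{\omega u}{v}\Big(1-\frac{a_0}{a_j}\Big)=\frac{v-u}{u}+\frac du+O(d^2).
$$
If $\omega u\le v$, only the first case occurs.

(iii) Put $L=\lfloor m/4\rfloor$, $b=n+1-a_j$ and $\eta=\omega(1-u)/(1-v)$. Write $U(a_{j+k})=u+(1-u)B_k$, where $B_k$ has the distribution $\mathrm{Beta}(rk,b-rk)$. The $m-j-1$ largest $V_i$ form a uniform sample on $[v,1]$. Let $N_k$ count those below $v+(1-v)\eta B_k$. Then $Z_{j+k}$ is below $\ell$ exactly when $N_k\ge k$.

Put $\mu=N_L/L-1$ and condition on $B_L$ and $N_L$. If $\eta B_L\le1$, Lemma 2.5 applies. If $\eta B_L>1$, then $N_L=m-j-1$ and $\mu\ge0.8$. The bound of that lemma is then negative, since we may take $C\ge3$. As $m/10\le L/2$, the required probability is at least $\frac{2r}{r+1}\mathbb E\mu-C\,\mathbb E\mu^2$.

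The variable $\eta B_L$ has mean at most $0.6$ and variance $O(1/m)$. Hence $\mathbb E(\eta B_L-1)^+=O(1/m)$ and $\operatorname{Var}\mu=O(1/m)$. Consequently
$$
\mathbb E\mu=\frac{\eta r(m-j-1)}{b}-1+O(1/m)=\frac{\delta}{1-u}+O(d^2),\qquad \mathbb E\mu^2=O(d^2).
$$
Since $r/(r+1)=M/m$, the bound follows. Given $Z_j$, the parts of both samples before and after $Z_j$ are independent, which proves the last claim. ∎

**Theorem 2.7.** *There are absolute constants $d_0$ and $C_0$ such that, for all $n\ge m\ge2$ and all $d$ satisfying (9),*
$$
\alpha=2e^{-I_0}(1+O(d)),\qquad \beta_*=2e^{-I_*}(1+O(d)),\qquad \beta(G_\sigma)=2e^{-I_*}(1+O(d)).
$$
*In particular, $\beta_*=\alpha e^{-\mathcal E}(1+O(d))$.*

*Proof.* We use the identity
$$
\int_0^1\frac{\lambda\,e^{-\lambda^2g(t)}}{\sqrt{2\pi t^3(1-t)}}\,dt=e^{-2\lambda^2},\qquad\lambda>0. \tag{10}
$$
Its integrand is the density of the first passage time of a Brownian bridge to the level $\lambda$.

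*Upper bounds.* Let $G$ be a regular continuous distribution function. We show that $P_+(G)\le(1+O(d))e^{-I_G}$. Take $\xi\in[-1,0]$. On the event (1), let $Z_j$ be the first point above the graph of $G$, and put $u=U(a_j)$ and $v=G(u)$. There are three cases.

If $u\notin W$, we use $\hat F_n(u)-\hat G_m(u)\ge d-2/m$. Apply Lemmas 2.1 and 2.4(iii) with $d-2/m$ in place of $d$. This case has probability at most $Cm^2e^{-2.002Md^2}$, which is $O(d)e^{-I_G}$.

If $j$ is not central, then $|\hat F_n(u)-u|\ge1.5d$. The inequality of Massart (1990),
$$
P\big(\sup_t|\hat F_n(t)-F(t)|\ge x\big)\le2e^{-2nx^2}, \tag{11}
$$
again gives a probability $O(d)e^{-I_G}$.

In the remaining case $u\in W$ and $j$ is central. Since $j$ is the first index, exactly $j$ of the $V_i$ lie in $[0,v]$. The density of $U(a_j)$ at $u$, multiplied by the probability of this count, is
$$
\frac{1-v}{m-j}\,f_j(u,v)=\frac{1+O(d)}{m}\,f_j(u,v).
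$$
Given these two facts, $Z_0,\dots,Z_{j-1}$ have the same distribution as in Lemma 2.6(ii). By regularity there is $\omega=1-O(d^2)$ such that $G(u)-G(u')\ge\omega(u-u')$ for $0\le u'\le u$. So the earlier points must lie below the line through $(u,v)$ with slope $\omega$, and $\omega u\le v$. By Lemma 2.6, this case has probability at most
$$
(1+O(d))\int_W\frac dt\sqrt{\frac{M}{2\pi t(1-t)}}\;e^{-I(t,G(t))}\,dt .
$$
Lemma 2.4(ii) and (10), with $\lambda^2=(1-Cd)Md^2$, bound this by $(1+O(d))e^{-I_G}$. Together with Lemma 2.4(iv), this proves the upper bounds for $\alpha$ and for $\beta_*\le\beta(G_\sigma)$.

*Lower bounds.* Take $\xi\in[1,2]$, and let $\ell$ be the identity or $\ell_\sigma$. Among the points $Z_j$ with $0.45m\le j\le0.55m$, choose the one highest relative to $\ell$, and write it as $(T,\ell(T)+S)$. This point does not depend on $G$. If $p$ is the density of $(T,S)$, then for every distribution function $G$,
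$$
P_+(G)\ge\int_W\int_{s>G(t)-\ell(t)}p(t,s)\,ds\,dt . \tag{12}
$$

Let $\phi$, $I_\ell$ and $\tau$ be as in Lemma 2.4 for the regular function $\ell$. Multiplying the three estimates of Lemma 2.6 gives, for $t\in W$ and $|s|\le d/2$,
$$
p(t,s)\ge(1-Cd)\sqrt{\frac2\pi}\;\frac{M^{3/2}(d+s)^2}{(t(1-t))^{3/2}}\;e^{-\phi(t,s)}. \tag{13}
$$
By Lemma 2.4(i) and (9), the logarithm of the right side has derivative at most $-Md$ in $s$. So the bound remains true if we replace $s$ by $|s|$ on the right. Put $M'=(1+Cd)M$ and
$$
k(\tau,y)=\sqrt{\frac2\pi}\;\frac{M'^{3/2}y^2}{(\tau(1-\tau))^{3/2}}\;e^{-M'y^2g(\tau)}.
$$
Up to scaling, this is the joint density of the location and size of the maximum of a Brownian bridge; compare Vincze (1957). By Lemma 2.4(ii),
$$
p(t,s)\ge q(t,s):=(1-C'd)\,e^{-I_\ell+2M'd^2}\,k(\tau,d+|s|)
$$
for a suitable absolute constant $C'$. We set $q=0$ for $|s|>d/2$.

By (10) and the relation $\frac1{\tau(1-\tau)}=\frac1\tau+\frac1{1-\tau}$, we have $\int_0^1k(\tau,y)\,d\tau=4M'ye^{-2M'y^2}$. So $k$ has mass $e^{-2M'd^2}$ on $y\ge d$. The part with $y>3d/2$ has mass $e^{-4.5M'd^2}$. On the part with $|\tau-\frac12|>0.01$ we have $g(\tau)>2.0008$, and its mass is $O(\sqrt m\,e^{-2.0008M'd^2})$. Therefore
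$$
\int_W\int_0^\infty q(t,s)\,ds\,dt=(1-O(d))\,e^{-I_\ell}. \tag{14}
$$
Taking $G$ and $\ell$ both equal to the identity, we obtain the lower bound for $\alpha$ from (12), (14) and (2).

Now take $\ell=\ell_\sigma$. Then $I_\ell=I_*$ and $\tau=t$, so $q(1-t,-s)=q(t,s)$. Let $G$ be arbitrary and put $\Delta=G-\ell_\sigma$. For almost all $t$ we have $\check G(t)-\ell_\sigma(t)=-\Delta(1-t)$. Applying (12) to $G$ and to $\check G$ gives
$$
P_+(G)\ge\int_W\int_{s>\Delta(t)}q(t,s)\,ds\,dt,\qquad P_-(G)\ge\int_W\int_{s<\Delta(t)}q(t,s)\,ds\,dt .
$$
The sum of the right sides does not depend on $G$. By (14) it equals $2e^{-I_*}(1-O(d))$. Since $e^{-I_*}=O(d)$, inequality (2) completes the proof. ∎

**Remark 2.8.** The upper bound used only that $G_\sigma$ is regular and symmetric, with tangent $\ell_\sigma$ at $\frac12$. It therefore holds equally for two normal distributions with a common mean, where the larger sample has $\sigma$ times the standard deviation of the smaller.

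Conversely, every nearly most biased alternative must follow $\ell_\sigma$ near the median. With $\lambda=\sqrt M\,d$, every $G$ satisfies
$$
\frac{\beta(G)}{\beta_*}\ge1-Cd+c\lambda\int_{|t-1/2|\le1/\lambda}\min\big(1,\,Md\,|G(t)-\ell_\sigma(t)|\big)^2\,dt .
$$
Indeed, for $s<0$ the derivative bound after (13) gives $p\ge qe^{2Md|s|}$. This adds at least $\int_W\int_0^{|\Delta(t)|}2Mds\,q(t,s)\,\mathrm ds\,\mathrm dt$ to the bound for $P_++P_-$. Finally, $q\ge c\lambda Md\,e^{-I_*}$ when $|t-\frac12|\le1/\lambda$ and $0\le s\le1/(Md)$.

The remaining levels, among them $\alpha=0.05$, can be treated by Gaussian approximation. Let $\|\cdot\|$ be the supremum norm, and let $Q(x)=P(\|B\|>x)$ for a Brownian bridge $B$.

**Theorem 2.9.** *Let $d\le d_0$ and $md^2\le C_0\log m$. Then $\mathcal E=O(d^2\log m)$, and each of $\alpha$, $\beta_*$ and $\beta(G_\sigma)$ is of the form*
$$
Q(\sqrt M\,d)\,\exp\big(O((d+m^{-1/2})\log m)\big).
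$$

*Proof.* The first claim follows from Lemma 2.4(v). For $x\ge0$ we have $Q(x)\ge e^{-2x^2}$ and $|Q'(x)|\le C(1+x)Q(x)$. We may assume that $m$ exceeds a fixed constant $m_0$. Indeed, if $d_0<1/(2m_0)$, all three probabilities equal one for smaller $m$, and the claim is immediate.

We use continuous $F$ and $G$ here. By Komlós, Major and Tusnády (1975), there is a Brownian bridge $B_1$ such that $\|\sqrt n(\hat F_n-F)-B_1(F)\|\le(C\log n+x)/\sqrt n$ outside an event of probability $Ce^{-cx}$. The same holds for the second sample with an independent bridge $B_2$. Put $p=M/n$ and $q=M/m$, so that $p+q=1$, and let
$$
Z=\sqrt p\,B_1(F)-\sqrt q\,B_2(G),\qquad \varepsilon=Cm^{-1/2}\log m .
$$
Then $\sqrt M D_{n,m}$ is within $\varepsilon$ of $\|Z+\sqrt M(F-G)\|$, except with probability $O(m^{-2C_0-1})$.

Let $\zeta$ be an independent $N(0,pq)$ variable. Comparing covariances shows that $Z+\zeta(F-G)$ is distributed as $B(pF+qG)$, so its norm has tail $Q$. Also $P(|\zeta|>\sqrt M)\le2e^{-m}$.

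By Anderson (1955), the probability that a centred Gaussian vector, shifted by $x$ times a fixed vector, lies in a symmetric convex set is nonincreasing in $|x|$. With $\lambda=\sqrt M\,d$, it follows that the power against every pair $F,G$ is at least $Q(\lambda+\varepsilon)-O(m^{-2C_0-1})$.

Under the hypothesis and under $G_\sigma$ we have $\sqrt M\|F-G\|=O(\sqrt m\,d^2)=O(\varepsilon)$. In these two cases the rejection probability is therefore at most $Q(\lambda-C\varepsilon)+O(m^{-2C_0-1})$.

It remains to note that $Q(\lambda)\ge m^{-2C_0}$ and $\log Q(\lambda\pm C\varepsilon)=\log Q(\lambda)+O((1+\lambda)\varepsilon)$. ∎

We can now say for which sample sizes and levels the bias is negligible.

**Theorem 2.10.** *Let $m\to\infty$, let $n\ge m$ and $d$ vary with $m$, and put*
$$
\Lambda=\frac{(n-m)^2}{nm(n+m)}\,\log^2\alpha .
$$

*(i) If $\log(1/\alpha)=o(m)$, then $\beta_*\sim\beta(G_\sigma)\sim\alpha e^{-\mathcal E}$ and*
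$$
\beta_*/\alpha=e^{-2\Lambda/9}+o(1). \tag{15}
$$

*(ii) If $n/m$ has a limit in $(1,\infty)$, then (15) holds for every sequence of levels. In particular, $\beta_*/\alpha\to1$ if and only if $\log(1/\alpha)=o(\sqrt m)$, and $\beta_*/\alpha\to0$ if and only if $\log(1/\alpha)/\sqrt m\to\infty$.*

*Proof.* By (11), $\alpha\le4e^{-md^2/2}$. So the assumption of (i) implies $d\to0$. Whenever $d\to0$, Theorems 2.7 and 2.9 give the stated equivalences. They also give $\log(1/\alpha)=2Md^2(1+O(d))+O(1)$. Since $\Lambda=\rho^2M^{-1}\log^2\alpha$, Lemma 2.4(v) yields $\mathcal E=(\frac29+o(1))\Lambda+o(1)$. This proves (15).

For (ii) it remains to consider subsequences along which $d$ has a positive limit. Along them $\Lambda\to\infty$. The ratio $\mathcal E/m$ is a continuous function of $(d,r)$, being a difference of minima of continuous functions over the triangle $x-y\ge d$. By Lemma 2.2 its limit is positive. So $\beta_*/\alpha\to0$ by Theorem 2.3. ∎

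Finally, we show that the error terms cannot be reduced much. Like Massey (1950), we use the fact that the one-sample test depends on $G$ only through finitely many of its values.

**Theorem 2.11.** *Let $b>1$, and let $\delta_m$ satisfy $\liminf\sqrt m\,\delta_m>0$ and $m\delta_m^3\to0$. There is $c_1>0$, depending on $b$ and the sequence, with the following property. For every large $m$ there is $d\in[\delta_m,b\delta_m]$ such that $\beta_*\le\alpha e^{-\mathcal E-c_1d}$ for all sufficiently large $n$.*

*Proof.* Let $Q_m(x)$ be the probability that the one-sample Kolmogorov statistic of $V_1,\dots,V_m$ is at least $x$. It is continuous in $x$, and $\alpha\to Q_m(d)$ as $n\to\infty$. By Theorems 2.7 and 2.9, $Q_m(x)\sim Q(\sqrt m\,x)$ uniformly on $[\delta_m,b\delta_m]$.

Put $d_k=k/(2m)$ for $k\ge1$. The interval contains of order $m\delta_m$ of these points, and across them $\log Q_m$ decreases by at least a constant multiple of $m\delta_m^2$. So two consecutive points satisfy
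$$
\log\frac{Q_m(d_k)}{Q_m(d_{k+1})}>c_2\delta_m
$$
with $c_2>0$ independent of $m$. The same inequality holds with $d_k$ replaced by a slightly larger number $d$.

Let $R(v)$ be the point of the grid $d_k+\mathbb Z/m$ nearest to $v$. Take $F$ uniform and $Y_j=(1-\epsilon)R(V_j)+\epsilon V_j$, where $0<\epsilon<d-d_k$. This alternative is continuous. If the one-sample statistic of the $V_j$ is less than $d_{k+1}$, then for all $j$
$$
\frac jm-d_k\le R(V_{(j)})\le\frac{j-1}m+d_k,
$$
because both bounds belong to the grid. Hence $\|\hat G_m-F\|\le d_k+\epsilon<d$. It follows that $\limsup_{n\to\infty}\beta_*\le Q_m(d_{k+1})$. Since $\mathcal E=O(md^4)=o(d)$, the theorem is proved. ∎

So the error $O(d)$ in Theorem 2.7 cannot be replaced by $o(d)$. Theorems 2.9 and 2.11 also describe the usual levels. Fix an interval of levels such as $[0.04,0.06]$. For large $m$, the supremum of $\alpha-\beta_*$ over these levels and over all $n\ge m$ lies between constant multiples of $m^{-1/2}$ and $m^{-1/2}\log m$.

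## 3 Conclusion

The smallest power of the two-sample Kolmogorov–Smirnov test is asymptotic to $\alpha e^{-\mathcal E}$ at all levels with $\log(1/\alpha)=o(m)$. The curves $G_\sigma$ found by Bubeliny at the extreme levels remain asymptotically most biased, provided that the exponent is chosen by (3). This exponent is $n/m$ at the smallest level and close to one at the usual levels. For a fixed ratio of unequal sample sizes, the bias becomes a positive fraction of the level when $\log(1/\alpha)$ reaches the order $\sqrt m$.

Some questions remain. At exponentially small levels our formula is exact only up to a power of $n$. At a fixed level, the upper and lower bounds for the largest bias differ by a logarithm, and we have not found the order of the bias when $n/m$ stays bounded. The absolute constants have not been computed.
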